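# Sharp bounds for finite scalarization of the Minkowski difference order on convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, how many increasing scalar functions are needed to represent the set order defined by the Minkowski difference with Hausdorff error $\epsilon$. The sets are compact convex subsets of the unit ball of $\mathbb R^n$, $n\ge2$, and the ordering cone is closed, convex and pointed, with nonempty interior. As $\epsilon\to0$, the least number has order $\epsilon^{-(n^2-1)/2}$. It has order $\epsilon^{-(n^2-1)}$ if the functions must be quasiconvex. The scalarizing functions of Karaman et al. attain the optimal order with nonconvex reference sets, but require order $\epsilon^{-n^2}$ with convex ones. For the Pareto cone and the $\ell_q$ norms, $2\le q\le\infty$, we also find the logarithm of the least number up to constants independent of the dimension. These results give reductions of optimal size from compact, continuous, convex-valued set optimization problems to multiobjective problems. The efficient points of the reduced problems are exact minimal solutions, and they approximate every DH-well-posed solution.

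**Keywords:** set optimization; Minkowski difference; scalarization; Painlevé-Kuratowski convergence; well-posedness

**Mathematics Subject Classification:** 90C29, 90C31, 49J53, 52A27, 06A07

## 1. Introduction

Set optimization treats decision problems in which the outcome of a decision is a whole set. Such problems arise in optimization under uncertainty, in game theory and in economics; see [1]. In the set criterion of Kuroiwa [2], outcomes are compared directly by an order relation. The usual relations are only preorders. Karaman et al. [3] used the Minkowski difference to obtain a partial order on bounded sets: $A\le^m B$ means that some translate of $A$ by an element of the ordering cone lies in $B$.

Scalarization is the main tool for this order. In [3], an increasing function $I_e^m(\cdot,R)$ is attached to each reference set $R$. Khushboo and Lalitha [4] gave scalarizations based on the oriented distance. Ansari et al. [5] studied convergence of solution sets, and Zhou et al. [6] studied well-posedness. Li and Yang [7] described approximate solution sets by the functions $I_e^m(\cdot,F(x))$, one for each feasible point $x$, and applied them to both topics. In general such a description involves infinitely many functions.

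Families of scalar functions have also been used for other set relations. Jahn [8] represented the set less order on convex sets through infinitely many linear functionals, and Crespi et al. [9] studied relations generated by families of monotone functions. Eichfelder et al. [10] approximated problems with the lower set less order by finite multiobjective problems with auxiliary variables. In convex geometry, Lutwak [11] and Klain [12] showed that containment up to translation can be tested with simplices. These works do not say how many scalar criteria the order $\le^m$ requires.

We answer this question for compact convex subsets of the unit ball of $\mathbb R^n$, $n\ge2$, and any closed convex pointed cone with nonempty interior. We ask for increasing functions $\varphi_1,\dots,\varphi_N$ such that the inequalities $\varphi_i(A)\le\varphi_i(B)$ imply $A\le^m B$ once $B$ is enlarged by $\epsilon$. For a fixed dimension and cone, Theorem 3.6 gives the following orders as $\epsilon\to0$.

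| Functions allowed | Order of the least $N$ |
|---|---|
| all increasing functions | $\epsilon^{-(n^2-1)/2}$ |
| $I_e^m(\cdot,R)$ with $R$ arbitrary | $\epsilon^{-(n^2-1)/2}$ |
| quasiconvex, or linear, increasing functions | $\epsilon^{-(n^2-1)}$ |
| $I_e^m(\cdot,R)$ with $R$ convex | $\epsilon^{-n^2}$ |

Thus no other increasing functions improve on those of [3] by more than a constant factor. To reach this bound, however, the reference sets must be nonconvex, although all the compared sets are convex. Preserving convexity squares the number of criteria. Theorem 3.8 treats growing dimension: for the Pareto cone and the maximum norm, $2^{\Theta(n^2)}$ functions are needed even at a fixed small accuracy.

Section 2 contains the definitions and two lemmas. Section 3 proves the scalarization bounds. Section 4 applies them to multiobjective reductions and to the convergence of minimal values. Section 5 treats well-posedness and the convergence of solutions.

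## 2. Preliminaries

Let $n\ge2$, and let $K\subseteq\mathbb R^n$ be a closed convex pointed cone with nonempty interior and dual cone $K^*$. Except in Theorem 3.8, $|\cdot|$ is the Euclidean norm. The closed unit ball is $\mathbb B$. Fix a unit vector $e\in\operatorname{int}K$ and $\kappa\ge1$ with $e+\kappa^{-1}\mathbb B\subseteq K$. Then $|\ell|\le\kappa\langle\ell,e\rangle$ for all $\ell\in K^*$.

We take $0<\epsilon\le1$. Unless stated otherwise, constants depend only on $n,K,e$, and $\asymp$ denotes equality up to such positive constants for all sufficiently small $\epsilon$. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. Sizes of nets in finite dimensions are estimated by the usual volume argument.

Let $\mathcal C$ be the family of nonempty compact convex subsets of $\mathbb B$. It is compact in the Hausdorff metric $H$. The support function of $A$ is $h_A$. We say that $A$ *fits in* $B$ if the Minkowski difference $B\dot-A=\{v:A+v\subseteq B\}$ is nonempty. Following [3], put
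$$A\le^m B\iff(B\dot-A)\cap K\ne\emptyset,\qquad I_e^m(A,R)=\inf\{t\in\mathbb R:A\le^m R+te\}.$$
We have $I_e^m(A,R)<+\infty$ exactly when $A$ fits in $R$, and $I_e^m(A,R+te)=I_e^m(A,R)-t$. Moreover,
$$I_e^m(A,R)\ge-3\kappa\quad\text{if }A\in\mathcal C\text{ and }R\subseteq2\mathbb B.\tag{2.1}$$
Indeed, $A+k\subseteq R+te$ with $k\in K$ gives $|te-k|\le3$, so $(t+3\kappa)e\in K$.

Let $G$ be a nonempty compact subset of a normed space $X$, and let $F:G\to\mathcal C$ be continuous. We consider
$$(\mathrm{SOP})\qquad\min F(x)\quad\text{s.t. }x\in G.$$
Every continuous map on $G$ with nonempty compact convex values in $\mathbb R^n$ has this form after rescaling.

**Definition 2.1.** [3] A point $\bar x\in G$ is an *$m$-minimal solution* if $x\in G$ and $F(x)\le^mF(\bar x)$ imply $F(x)=F(\bar x)$. The set of these points is $E_m(G)$.

For nonempty compact convex sets, define
$$\delta(A,B)=\inf\{s\ge0:A\le^mB+s\mathbb B\}.$$
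The infimum is attained by compactness, so $\delta(A,B)=0$ exactly when $A\le^mB$. The function $\delta$ is $1$-Lipschitz in each argument. Put
$$\mathcal V_\epsilon=\{(A,B)\in\mathcal C^2:\delta(A,B)>\epsilon\}.$$

**Definition 2.2.** Let $\varphi:\mathcal C\to[-\infty,+\infty]$.

(i) $\varphi$ is *$m$-increasing* if $A\le^mB$ implies $\varphi(A)\le\varphi(B)$.

(ii) $\varphi$ is *quasiconvex* if $\varphi((1-t)A+tB)\le\max\{\varphi(A),\varphi(B)\}$ for $t\in[0,1]$. It is *linear* if it is finite and preserves Minkowski convex combinations.

(iii) $\varphi$ *separates* $(A,B)$ if $\varphi(A)>\varphi(B)$. A family of $m$-increasing functions is *$\epsilon$-separating* if every pair in $\mathcal V_\epsilon$ is separated by one of its members.

Thus a family $\Phi$ is $\epsilon$-separating exactly when, for all $A,B\in\mathcal C$,
$$A\le^mB\ \Longrightarrow\ \varphi(A)\le\varphi(B)\ \ \forall\varphi\in\Phi\ \Longrightarrow\ A\le^mB+\epsilon\mathbb B.$$
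Let $N(\epsilon)$ be the least size of such a family. Each function $I_e^m(\cdot,R)$ is $m$-increasing, by transitivity.

**Example 2.3.** Let $F(x)=x\mathbb B$ on $[0,1]$. Then $I_e^m(F(x),F(y))$ equals $0$ for $x=y$ and $+\infty$ for $x>y$. Hence the continuity asserted in [7, Lemma 4.4] does not hold in general, and we do not use it.

For a tuple $\nu=(\nu^1,\dots,\nu^p)$ of vectors in $\mathbb R^n$, write
$$\|\nu\|=\sum_i|\nu^i|,\qquad\ell(\nu)=\sum_i\nu^i,\qquad h_\nu(A)=\sum_ih_A(\nu^i).$$
Then $h_\nu(A+v+s\mathbb B)=h_\nu(A)+\langle\ell(\nu),v\rangle+s\|\nu\|$ for $s\ge0$. On $\mathcal C$ we have $|h_\nu-h_{\nu'}|\le\|\nu-\nu'\|$. If $\ell(\nu)\in K^*$, then $h_\nu$ is linear and $m$-increasing, and
$$h_\nu(A)-h_\nu(B)\le\|\nu\|\,\delta(A,B).\tag{2.2}$$
We call the left side the *gap* of $\nu$ at $(A,B)$. An *$\epsilon$-certificate* for $(A,B)$ is a tuple with $\|\nu\|=1$, $\ell(\nu)\in K^*$ and gap greater than $\epsilon$.

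The next lemma is a version, with a cone and an error term, of the principle behind Lutwak's theorem [11].

**Lemma 2.4.** *Every pair in $\mathcal V_\epsilon$ has an $\epsilon$-certificate of one of the following types, where zero entries are allowed:*

*(a) $p=n+1$ and $\ell(\nu)=0$;*

*(b) $p=n$ and $\ell(\nu)$ is a nonzero boundary point of $K^*$;*

*(c) $p=1$.*

*Proof.* Let $f=h_A-h_B$. The inclusion $A+k\subseteq B+s\mathbb B$ means that $f(u)+\langle k,u\rangle\le s$ for all unit vectors $u$. Let $\Sigma$ be the compact convex hull of $\{(u,f(u)):|u|=1\}$. By the minimax theorem,
$$\epsilon<\inf_{k\in K}\max_{(\ell,t)\in\Sigma}\big(t+\langle k,\ell\rangle\big)=\max\{t:(\ell,t)\in\Sigma,\ \ell\in K^*\}.$$
Hence there are finitely many unit vectors $u_i$ and probability weights $\lambda_i$ with $\ell=\sum\lambda_iu_i\in K^*$ and $\sum\lambda_if(u_i)>\epsilon$.

With the $u_i$ fixed, we may take $\lambda$ to be an extreme point of the compact convex set of probability weights satisfying $\sum\lambda_iu_i\in K^*$. Discard the zero weights, and let $p$ be the number remaining. By extremality, no nonzero $\mu\in\mathbb R^p$ satisfies both $\sum\mu_i=0$ and $\ell\pm t\sum\mu_iu_i\in K^*$ for small $t>0$.

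If $\ell=0$, the $n+1$ equations $\sum\mu_i=0$, $\sum\mu_iu_i=0$ therefore force $p\le n+1$. If $\ell\ne0$, the $n$ linear conditions $\sum\mu_i=0$, $\sum\mu_iu_i\in\mathbb R\ell$ force $p\le n$. If $\ell\in\operatorname{int}K^*$, then $p=1$. Take $\nu^i=\lambda_iu_i$, and append zeros if necessary. □

The following argument goes back to Dushnik and Miller [13].

**Lemma 2.5.** *Let $(A_j,B_j)\in\mathcal V_\epsilon$ for $1\le j\le J$, and suppose that $A_i\le^mB_j$ whenever $i\ne j$. Then no $m$-increasing function separates two of these pairs. In particular, $N(\epsilon)\ge J$.*

*Proof.* Otherwise $\varphi(A_i)>\varphi(B_i)\ge\varphi(A_j)>\varphi(B_j)\ge\varphi(A_i)$ for some $i\ne j$. □

Inequality (2.2) and both lemmas hold for any norm, provided that the entries of $\nu$ are measured in the dual norm.

## 3. Scalarization for the $m$-order

We begin with an explicit family. For a compact convex set $A$, define two subsets of $\mathbb R^{n^2}$:
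$$D_1(A)=\{(a^1-a^{n+1},\dots,a^n-a^{n+1}):a^i\in A\},$$
$$D_2(A)=\{(a^1-k,\dots,a^n-k):a^i\in A,\ k\in K\}.$$
The first is Schneider's higher-order difference body [14]. Let $Z_\epsilon$ be a $\sqrt\epsilon$-net, of size $O(\epsilon^{-(n^2-1)/2})$, of the sphere with center $0$ and radius $2\sqrt n+1$ in $\mathbb R^{n^2}$. Put
$$\varphi_{j,z}(A)=-d(z,D_j(A)),\qquad j=1,2,\quad z\in Z_\epsilon.$$
The use of a coarse net on a surrounding sphere comes from Dudley's approximation of convex bodies [15].

**Proposition 3.1.** *The functions $\varphi_{j,z}$ are $2\sqrt n$-Lipschitz and form an $\epsilon$-separating family. If $(A,B)\in\mathcal C^2$ has an $\epsilon$-certificate of type (a), then $\varphi_{1,z}(A)>\varphi_{1,z}(B)+\epsilon/2$ for some $z\in Z_\epsilon$.*

*Proof.* The Lipschitz bound is immediate. Since $A\le^mB$ implies $D_j(A)\subseteq D_j(B)$, the functions are $m$-increasing.

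Let $\nu$ be an $\epsilon$-certificate for $(A,B)$ as in Lemma 2.4. Take $j=1$ in type (a). Otherwise take $j=2$, appending zeros so that $\nu$ has length $n$. Put $\xi=(\nu^1,\dots,\nu^n)$, so that $0<|\xi|\le1$.

The support functions of $D_j(A)$ and $D_j(B)$ at $\xi$ equal $h_\nu(A)$ and $h_\nu(B)$. The first is attained at some $x\in D_j(A)$ with $|x|\le2\sqrt n$. With $\omega=\xi/|\xi|$, we obtain
$$\inf_{x'\in D_j(B)}\langle\omega,x-x'\rangle>\epsilon.$$
Choose $t\ge1$ such that $x+t\omega$ lies on the sphere, and then $z=x+t\omega+w\in Z_\epsilon$ with $|w|\le\sqrt\epsilon$. Then
$$d(z,D_j(A))\le|t\omega+w|\le t+\langle\omega,w\rangle+\frac{|w|^2}{2t},\qquad d(z,D_j(B))>t+\langle\omega,w\rangle+\epsilon.$$
Hence $\varphi_{j,z}(A)>\varphi_{j,z}(B)+\epsilon/2$. □

The same number suffices for the functions of [3]. The idea is to place many containers far apart in a single reference set.

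**Proposition 3.2.** *There is an $\epsilon$-separating family of $O(\epsilon^{-(n^2-1)/2})$ functions $I_e^m(\cdot,R)$, in which each $R$ is a half-space or a finite union of compact convex sets.*

*Proof.* Put $\eta=\epsilon/(32\sqrt n)$. For each $(A,B)\in\mathcal V_\epsilon$, fix a certificate $\nu$ from Lemma 2.4, and write $\ell=\ell(\nu)$ and $\sigma=\langle\ell,e\rangle\in[0,1]$. We use the fact that a convex subset of a finite union of disjoint compact sets lies in one of them.

*Case 1: type (a), or type (b) with $\sigma\le\epsilon/(4\kappa)$.* In the second situation $|\ell|\le\epsilon/4$. Appending $-\ell$ lowers the gap by at most $\epsilon/2$ and gives a tuple of norm at most $2$. So in both situations there is an $\epsilon/4$-certificate of type (a). By Proposition 3.1, some $\varphi=\varphi_{1,z}$ with $z\in Z_{\epsilon/4}$ satisfies
$$\varphi(A)>\varphi(B)+\epsilon/8.\tag{3.1}$$

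We construct one reference set for each such $\varphi$. Let $C_1,\dots,C_J$ be the sets $B'+\eta\mathbb B$, where $B'$ runs through a finite $\eta$-net of $\mathcal C$. Number them so that $\varphi(C_1)\ge\dots\ge\varphi(C_J)$, and form the disjoint union
$$R=\bigcup_{j=1}^J(C_j+5\kappa je).$$
Suppose that (3.1) holds, and choose $j$ with $B\subseteq C_j\subseteq B+2\eta\mathbb B$. Then $I_e^m(B,R)\le-5\kappa j$ and
$$\varphi(C_j)\le\varphi(B)+4\sqrt n\,\eta<\varphi(A).$$
The function $\varphi$ is translation invariant and increases under inclusion. Thus $A$ fits in no $C_i$ with $i\ge j$. By (2.1),
$$I_e^m(A,R)\ge-3\kappa-5\kappa(j-1)>I_e^m(B,R).$$

*Case 2: type (b) with $\sigma>\epsilon/(4\kappa)$.* Choose $s\in\{1,\frac12,\frac14,\dots\}$ with $s/2<\sigma\le s$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. For $b\in(\mathbb R^n)^n$, put
$$\pi_sb=(b^2-b^1,\dots,b^n-b^1,\sqrt s\,\Pi b^1),\qquad\xi=\frac s\sigma\Big(\nu^2,\dots,\nu^n,\frac{\Pi\ell}{\sqrt s}\Big).$$
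Then
$$\langle\nu,b\rangle=\sigma\big(\langle b^1,e\rangle+s^{-1}\langle\xi,\pi_sb\rangle\big).\tag{3.2}$$
Choose $a\in A^n$ with $\langle\nu,a\rangle=h_\nu(A)$. The point $\pi_sa+\xi$ lies in the product of the ball of radius $2\sqrt n+2$ in $\mathbb R^{n^2-n}$ and the ball of radius $(1+\kappa)\sqrt s$ in $e^\perp$. Since $s>\epsilon/(4\kappa)$, this product has a $\sqrt\epsilon$-net of size
$$O\big(s^{(n-1)/2}\epsilon^{-(n^2-1)/2}\big).$$
Fix one such net for each $s$. Label the pair $(A,B)$ by $(s,z)$, where $z$ is a net point with $|\pi_sa+\xi-z|\le\sqrt\epsilon$. The sum over $s$ is geometric, so there are $O(\epsilon^{-(n^2-1)/2})$ labels.

Fix a label, and define
$$\psi(b)=\langle b^1,e\rangle-\frac1{2s}|\pi_sb-z|^2.$$
For a pair with this label, and with $w=\pi_s(b-a)$, we have
$$\tfrac12|\pi_sa-z|^2-\tfrac12|\pi_sb-z|^2=\langle z-\pi_sa,w\rangle-\tfrac12|w|^2\le\langle\xi,w\rangle+\epsilon/2.$$
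Together with (3.2), this gives
$$\langle\nu,b\rangle\ge h_\nu(A)+\sigma\big(\psi(b)-\psi(a)\big)-\epsilon/2\qquad\text{for all }b.\tag{3.3}$$

Among the pairs with this label, choose a finite $\eta$-net $(A_j,B_j)$, with associated data $\nu_j,\sigma_j,a_j$. Since $\ell(\nu_j)$ is a boundary point of $K^*$, there is $v_j\in K\setminus\{0\}$ with $\langle\ell(\nu_j),v_j\rangle=0$. Lengthen the vectors $v_j$ successively until the sets
$$R_j=B_j+\eta\mathbb B-\psi(a_j)e+v_j$$
are pairwise disjoint. Put $R=\bigcup_jR_j$.

Let $(A,B)$ have the given label, and choose $i$ with $H(A,A_i)\le\eta$ and $H(B,B_i)\le\eta$. From $B+v_i\subseteq R_i+\psi(a_i)e$ we get $I_e^m(B,R)\le\psi(a_i)$.

If $A\le^mR+te$, then $A\le^mR_j+te$ for some $j$, and hence
$$h_{\nu_j}(A)\le h_{\nu_j}(B_j)+\eta+\sigma_j\big(t-\psi(a_j)\big).$$
On the other hand, (3.3) for the pair $(A_j,B_j)$ gives
$$h_{\nu_j}(A)\ge\langle\nu_j,a_i\rangle-\eta>h_{\nu_j}(B_j)+\sigma_j\big(\psi(a_i)-\psi(a_j)\big)+\epsilon/2-\eta.$$
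Therefore $\sigma_j(t-\psi(a_i))>\epsilon/4$. As $0<\sigma_j\le1$, it follows that $I_e^m(A,R)\ge\psi(a_i)+\epsilon/4>I_e^m(B,R)$.

*Case 3: type (c).* For a unit vector $u\in K^*$ and $R=\{y:\langle u,y\rangle\le0\}$, we have $I_e^m(A,R)=h_A(u)/\langle u,e\rangle$. An $\epsilon/2$-net of these vectors separates all pairs in this case. Its size is $O(\epsilon^{-(n-1)})$, and $n-1\le(n^2-1)/2$. □

**Proposition 3.3.** *There are $\epsilon$-separating families consisting of*

*(i) $O(\epsilon^{-(n^2-1)})$ continuous linear functions;*

*(ii) $O(\epsilon^{-n^2})$ functions $I_e^m(\cdot,R)$ with $R$ compact and convex.*

*Proof.* We extend certificates of type (c) by zeros to length $n$.

(i) The certificates lie on the unit spheres of two normed spaces of dimension $n^2$. Take the functions $h_\nu$, with $\nu$ in $\epsilon/2$-nets of these two sets of certificates.

(ii) Among the unit tuples of length $n+1$ with sum zero, those whose first $n$ entries are independent are dense. Choose an $\epsilon/4$-net of $O(\epsilon^{-(n^2-1)})$ such tuples. For $\nu$ in the net and $t\in(\epsilon/2)\mathbb Z\cap[0,1]$, put
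$$R=\{y:\langle\nu^i,y\rangle\le t/(n+1),\ 1\le i\le n+1\}.$$
This set is compact and convex. The map $v\mapsto(\langle\nu^i,v\rangle)_i$ is onto the hyperplane of vectors with sum zero, so $A$ fits in $R$ exactly when $h_\nu(A)\le t$. Also $0\le h_\nu\le1$ on $\mathcal C$. For a pair with a certificate of type (a), some net point $\nu$ has gap greater than $\epsilon/2$. We can then choose $t$ with $h_\nu(B)\le t<h_\nu(A)$, and $I_e^m(B,R)<+\infty=I_e^m(A,R)$.

For the other types, write $\nu^i=\lambda_iu_i$ with $|u_i|=1$ and $\lambda_i\ge0$, and put $\eta=\epsilon/4$. Choose $u_i'$ within distance $\eta$ of $u_i$ in a fixed $\eta$-net of the unit sphere. Choose $t_i\in\eta\mathbb Z$ with $h_B(u_i')\le t_i<h_B(u_i')+\eta$, and set
$$R=\{y\in\mathbb B:\langle u_i',y\rangle\le t_i,\ 1\le i\le n\}.$$
Only $O(\epsilon^{-n(n-1)}\epsilon^{-n})$ sets arise. We have $B\subseteq R$ and $h_\nu(R)\le h_\nu(B)+3\eta$. Thus $A\le^mR+te$ implies $t\langle\ell(\nu),e\rangle>\eta$. Hence $I_e^m(A,R)\ge\eta>0\ge I_e^m(B,R)$. □

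For the lower bounds, let $u_0,\dots,u_n$ be unit vectors with $\langle u_i,u_j\rangle=-1/n$ for $i\ne j$. Put
$$P=\operatorname{conv}\{u_0,\dots,u_n\},\qquad S=\{y:\langle u_i,y\rangle\le1\ \ \forall i\}=-nP.$$
Matrices carry the Frobenius norm $|\cdot|$. For $b\in\mathbb R^{n+1}$, let $\bar b$ be the mean of its entries, and put $k(b)=\frac n{n+1}\sum b_iu_i$. For every $n\times n$ matrix $M$,
$$\sum_iu_i=0,\qquad\frac1{n+1}\sum_i\langle u_i,Mu_i\rangle=\frac{\operatorname{tr}M}n,\qquad\langle k(b),u_i\rangle=b_i-\bar b.\tag{3.4}$$

**Lemma 3.4.** *There is $c_0>0$ with the following property. If $|M|$ is sufficiently small and $\det(\mathrm{Id}+M)\ge1$, then there are $w_i\perp u_i$ with $|w_i|\le1$ such that $u_i+w_i\in S$ and the numbers $\beta_i=\langle u_i,M(u_i+w_i)\rangle$ satisfy $\bar\beta\ge c_0|M|$.*

*Proof.* Every $w_i\perp u_i$ with $|w_i|\le1$ satisfies $u_i+w_i\in S$. Choose $w_i$ to maximize $\beta_i$. Then
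$$\bar\beta=\frac{\operatorname{tr}M}n+\Omega(M),\qquad\Omega(M)=\frac1{n+1}\sum_id(M^Tu_i,\mathbb Ru_i).$$
If the seminorm $\Omega$ vanishes at $M$, then every $u_i$ is an eigenvector of $M^T$. The eigenvalues agree, because $\sum u_i=0$ is, up to a factor, the only linear relation among the $u_i$. So $M$ is a multiple of the identity.

It follows that $|\operatorname{tr}M|/n+\Omega(M)$ is a norm, and is at least $2c_0|M|$ for some $c_0>0$. The determinant condition gives $\operatorname{tr}M\ge-O(|M|^2)$. Hence $\bar\beta\ge2c_0|M|-O(|M|^2)$. □

**Proposition 3.5.** *There is $c>0$ such that, for all sufficiently small $\epsilon$, a family of $m$-increasing functions separating all pairs of simplices in $\mathcal V_\epsilon$ has at least*

*(i) $c\epsilon^{-(n^2-1)/2}$ members;*

*(ii) $c\epsilon^{-(n^2-1)}$ members, if they are quasiconvex;*

*(iii) $c\epsilon^{-n^2}$ members, if they have the form $I_e^m(\cdot,R)$ with $R$ convex.*

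*Proof.* Put $\rho=1/(8n)$ and $\theta=3\epsilon/\rho$. Let $\mathcal U$ be the ball of radius $r$ about $\mathrm{Id}$, where $r>0$ is small in terms of $n$ and $\kappa$. Assume that $\theta\le r$. For matrices $g$ such that $g$ and $g^{-1}$ have operator norm at most $2$, define
$$A_g=\rho(1+\theta)gP-e/2,\qquad B_g=\rho gS.$$
These simplices belong to $\mathcal C$. Since $e/2\in\operatorname{int}K$,
$$(1+\theta)P+v\subseteq Q\ \text{ and }\ |v|\le1/\kappa\quad\Longrightarrow\quad A_g\le^m\rho gQ.\tag{3.5}$$

For two such matrices $f,g$, the tuple $\nu=(f^{-T}u_i/(n+1))_i$ has sum zero and norm at most $2$. By (3.4), $h_\nu(B_f)=\rho$ and $h_\nu(A_g)\ge\rho(1+\theta)\operatorname{tr}(f^{-1}g)/n$. Thus (2.2) gives
$$\operatorname{tr}(f^{-1}g)=n\quad\Longrightarrow\quad(A_g,B_f)\in\mathcal V_\epsilon\ \text{ and }\ B_f\dot-A_g=\emptyset.\tag{3.6}$$

(i) For $g\in\mathcal U$ with $|g|^2=n$, put $B_g^*=B_{g^{-T}}$. Then $(A_g,B_g^*)\in\mathcal V_\epsilon$ by (3.6). Let $f$ be another such matrix, with $|f-g|^2\ge2n\theta$. Since $f^Tg$ is close to the identity, the support function of $(1+\theta)f^TgP$ at $u_i$ is
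$$b_i=(1+\theta)\langle u_i,f^Tgu_i\rangle=1+O(r).$$
By (3.4),
$$\bar b=(1+\theta)\Big(1-\frac{|f-g|^2}{2n}\Big)\le1,$$
so $(1+\theta)f^TgP-k(b)\subseteq S$. As $k(b)=O(r)$, implication (3.5) yields $A_g\le^mB_f^*$.

The cap $\{g\in\mathcal U:|g|^2=n\}$ has dimension $n^2-1$. It contains at least $c\epsilon^{-(n^2-1)/2}$ points at mutual distances at least $\sqrt{2n\theta}$. Lemma 2.5 now proves (i).

(ii) By (3.6), $(A_g,B_g)\in\mathcal V_\epsilon$ for every $g\in\mathcal U$. Suppose that one quasiconvex $m$-increasing function $\varphi$ separates $(A_g,B_g)$ and $(A_f,B_f)$, where $f,g\in\mathcal U$ have determinant $1$. We may assume that $\varphi(B_f)\le\varphi(B_g)$. Write $g^{-1}f=\mathrm{Id}+M$, and take $w_i,\beta_i$ from Lemma 3.4.

Suppose that $c_0|M|\ge2\theta$, and put
$$y_i=2(1+\theta)u_i+k(\beta)-(\mathrm{Id}+M)(u_i+w_i)=u_i-w_i+O(r).$$
Then $\langle u_i,y_i\rangle=1+2\theta-\bar\beta\le1$. For $j\ne i$, we have $\langle u_j,y_i\rangle\le1-1/n+O(r)\le1$. Hence $y_i\in S$, and therefore
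$$(1+\theta)P+\tfrac12k(\beta)\subseteq\tfrac12S+\tfrac12(\mathrm{Id}+M)S.$$
By (3.5), $A_g\le^m\frac12B_g+\frac12B_f$. Quasiconvexity gives $\varphi(A_g)\le\varphi(B_g)$, a contradiction.

Thus $|f-g|=O(\epsilon)$. The matrices of determinant $1$ form a manifold of dimension $n^2-1$, and (ii) follows by packing.

(iii) Suppose that $R$ is convex and $I_e^m(A_g,R)>I_e^m(B_g,R)$, with $g\in\mathcal U$. Then there are $t\in\mathbb R$ and $k\in K$ with $B_g+k\subseteq R+te$ and $A_g\not\le^mR+te$. The convex set $Q=(\rho g)^{-1}(R+te-k)$ therefore satisfies
$$S\subseteq Q,\qquad A_g\not\le^m\rho gQ.$$

Put $\gamma=(n+1)(2n+1)\theta$, which is at most $1$ for small $r$. We claim that $Q\subseteq(1+\gamma)S$. Otherwise $Q$ contains a boundary point $y$ of $(1+\gamma)S$. After renumbering, $\langle u_0,y\rangle=1+\gamma$, and $|y|\le2n$. With $\lambda=1/(2n+1)$, define $y'$ by
$$(1+(n+1)\theta)u_0=(1-\lambda)y'+\lambda y.$$
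Then $\langle u_0,y'\rangle=1$, and $\langle u_j,y'\rangle\le2n\lambda/(1-\lambda)=1$ for $j\ne0$. So $y'\in S$, and the left side belongs to $Q$. For $i\ne0$, the point $(1+\theta)u_i+n\theta u_0$ lies in $S$. Hence $(1+\theta)P+n\theta u_0\subseteq Q$, and (3.5) gives a contradiction. This proves the claim.

Now suppose that the same $R$ serves $f$ and $g$, where $\det f\ge\det g$, and write $g^{-1}f=\mathrm{Id}+M$. Then $B_f$ fits in $R$, and $R$ fits in $(1+\gamma)B_g$. Thus $(\mathrm{Id}+M)S+v\subseteq(1+\gamma)S$ for some $v$. Apply this inclusion to the points $u_i+w_i$ of Lemma 3.4, take inner products with $u_i$, and average. This gives $c_0|M|\le\bar\beta\le\gamma$, so again $|f-g|=O(\epsilon)$. Since $\mathcal U$ has dimension $n^2$, (iii) follows. □

Propositions 3.1–3.3 and 3.5 together prove the main theorem.

**Theorem 3.6.** *Let $n\ge2$, and let $K\subseteq\mathbb R^n$ be a closed convex pointed cone with nonempty interior. As $\epsilon\to0$, the following hold on $\mathcal C$.*

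*(i) $N(\epsilon)\asymp\epsilon^{-(n^2-1)/2}$. This order is attained by Lipschitz functions, and also by functions $I_e^m(\cdot,R)$ with closed reference sets.*

*(ii) The least size of an $\epsilon$-separating family of quasiconvex functions is $\asymp\epsilon^{-(n^2-1)}$. This order is attained by continuous linear functions.*

*(iii) The least size of an $\epsilon$-separating family of functions $I_e^m(\cdot,R)$ with convex reference sets is $\asymp\epsilon^{-n^2}$.*

**Remark 3.7.** (i) The reference sets in [7] are values of $F$, so part (iii) is the relevant case for them when the values are convex. All pairs used in Proposition 3.5 are values of the single map $F(x_0,\dots,x_n)=\operatorname{conv}\{x_0,\dots,x_n\}$ on $\mathbb B^{n+1}$.

(ii) The error $\epsilon\mathbb B$ cannot be replaced by the translation $\epsilon e$ used in [7]. By (3.6) and the proof of Proposition 3.5(i), every finite family of $m$-increasing functions fails to separate some pair with $I_e^m(A,B)=+\infty$.

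(iii) For the upper set less order $A\subseteq B-K$, the proof of Proposition 3.1 works in $\mathbb R^n$ with the functions $-d(z,A-K)$. It gives $O(\epsilon^{-(n-1)/2})$ functions. The exponent for $\le^m$ is $n+1$ times as large.

(iv) The lower bounds concern componentwise comparison of scalar criteria. They do not apply to formulations that keep the translation as an auxiliary variable.

The constants in Theorem 3.6 depend on the dimension. For the Pareto cone, we next give an estimate that is uniform in $n$. In this theorem, $\mathbb B$, $\mathcal C$ and $\delta$ refer to the $\ell_q$ norm, and $t^{-\infty}=+\infty$ for $0<t<1$.

**Theorem 3.8.** *Let $2\le q\le\infty$ and $K=\mathbb R^n_+$. There are $c,C,\epsilon_0>0$, depending only on $q$, such that for all $n\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$c\,n\min\{n,\epsilon^{-q}\}\log\frac1\epsilon\le\log N(\epsilon)\le C\,n\min\{n,\epsilon^{-q}\}\log\frac1\epsilon.$$

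*Proof.* *Upper bound.* Every pair in $\mathcal V_\epsilon$ has a certificate $\nu=(\lambda_iu_i)_i$ of length at most $n+1$, where the $u_i$ are unit vectors of the dual space $\ell_{q'}^n$. For $q<\infty$, we shorten it by Maurey's sampling argument [16].

Let $p=\lceil(8/\epsilon)^q\rceil$. Take independent vectors $U_1,\dots,U_p$, each equal to $u_i$ with probability $\lambda_i$, and let $\bar U$ be their mean. For independent random signs $\varepsilon_j$ and real numbers $t_j$, we have $\mathbb E|\sum\varepsilon_jt_j|^{q'}\le\sum|t_j|^{q'}$, because $q'\le2$. Symmetrization and this inequality in each coordinate give
$$\mathbb E|\bar U-\ell(\nu)|_{q'}\le2p^{-1/q}.$$
The tuple $(U_1/p,\dots,U_p/p,\ell(\nu)-\bar U)$ has sum $\ell(\nu)$ and norm at most $3$. Its expected gap exceeds $\epsilon-4p^{-1/q}\ge\epsilon/2$.

Put $p'=1+\min\{n,p\}$, or $p'=n+1$ if $q=\infty$. We have shown that every pair in $\mathcal V_\epsilon$ admits a tuple of length $p'$ with norm at most $3$, sum in $K^*$ and gap greater than $\epsilon/2$. These tuples have an $\epsilon/4$-net of size at most $(1+24/\epsilon)^{np'}$. The corresponding functions $h_\nu$ form an $\epsilon$-separating family.

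*Lower bound.* Put
$$\theta=19\epsilon,\qquad p=\min\{\lfloor n/2\rfloor,\lfloor\theta^{-q}\rfloor\},\qquad r=n-p,\qquad M=\lfloor(24\theta)^{-1/2}\rfloor.$$
Write points as $(z,w)\in\mathbb R^p\times\mathbb R^r$. After a rescaling of $w$, which preserves $K$, the norm is $(\sum|z_i|^q+r^{-1}\sum|w_j|^q)^{1/q}$, or the maximum norm if $q=\infty$. Put $[w,w']=r^{-1}\sum w_jw_j'$.

Choose a maximal family $\mathcal T$ of $p\times r$ matrices with entries in $\{1/M,2/M,\dots,1\}$, any two of which differ in at least half of their entries. At most $2^{pr}M^{pr/2}$ matrices differ from a given one in fewer entries. Hence $\#\mathcal T\ge(\sqrt M/2)^{pr}$; this is the Gilbert–Varshamov argument.

Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. For $\alpha\in\mathcal T$ with rows $\alpha_i$, let $A_\alpha$ be the convex hull of the origin and the points
$$\big((2-\tfrac12[\alpha_i,\alpha_i])e_i,\ \pm\alpha_i\big),\qquad1\le i\le p.$$
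Then $A_\alpha\subseteq3\mathbb B$. Put
$$B_\alpha=\Big\{(z,w)\in6\mathbb B:\ z_i+|[\alpha_i,w]|\le2+\tfrac12[\alpha_i,\alpha_i]\ \ \forall i,\quad\frac1p\sum_iz_i\ge\theta\Big\}.$$
The $2p$ functionals $(z_i\pm[\alpha_i,w])/(2p)$, together with $-p^{-1}\sum z_i$, form a tuple with sum zero and norm at most $3$. Its gap at $(A_\alpha,B_\alpha)$ is at least $\theta$. By (2.2),
$$\delta(A_\alpha/6,B_\alpha/6)\ge\theta/18>\epsilon.$$

Let $\alpha\ne\beta$ belong to $\mathcal T$. In at least $p/3$ rows they differ in at least $r/4$ entries. For these rows,
$$\Delta_i:=\tfrac12[\alpha_i-\beta_i,\alpha_i-\beta_i]\ge\frac1{8M^2}\ge3\theta.$$
Put $k_i=3\theta$ for these rows and $k_i=0$ for the others. Then $(k,0)\in K\cap3\mathbb B$ and $p^{-1}\sum k_i\ge\theta$.

At the two generating points of $A_\alpha$ with index $i$,
$$z_i+k_i+|[\beta_i,w]|=2+\tfrac12[\beta_i,\beta_i]-\Delta_i+k_i\le2+\tfrac12[\beta_i,\beta_i].$$
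At the other generating points, the left side is at most $3\theta+1\le2$. Since $z\ge0$ on $A_\alpha$, we obtain $A_\alpha+(k,0)\subseteq B_\beta$. Lemma 2.5 gives $\log N(\epsilon)\ge pr\log(\sqrt M/2)$, which is the required bound for small $\epsilon_0$. □

## 4. Convergence of the multiobjective reductions

We now express the bounds in terms of solution sets. For any map $\Phi:\mathcal C\to\mathbb R^N$, let $E_\Phi(G)$ be the set of efficient points, for the componentwise order, of the problem
$$(\mathrm{VP}_\Phi)\qquad\min\Phi(F(x))\quad\text{s.t. }x\in G.$$

**Definition 4.1.** The map $\Phi$ is an *$\epsilon$-reduction* if the following hold for every problem (SOP) as in Section 2:

(R1) $E_\Phi(G)\subseteq E_m(G)$;

(R2) for each $x\in G$ there is $y\in E_\Phi(G)$ with $F(y)\le^mF(x)+\epsilon\mathbb B$.

No continuity or monotonicity of $\Phi$ is assumed.

**Theorem 4.2.** *The least number of components of an $\epsilon$-reduction is $\asymp\epsilon^{-(n^2-1)/2}$. If the components must be quasiconvex, it is $\asymp\epsilon^{-(n^2-1)}$. Both orders are attained by continuous maps.*

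*Proof.* Fix $\ell_0\in\operatorname{int}K^*$, and put
$$\varphi_0(A)=h_A(\ell_0)+\int_{|u|=1}h_A(u)\,du.$$
This function is continuous and linear. If $A+k\subseteq B$ with $k\in K$, then
$$\varphi_0(B)\ge\varphi_0(A+k)=\varphi_0(A)+\langle\ell_0,k\rangle\ge\varphi_0(A).$$
Equality throughout forces $k=0$ and $A=B$.

Form $\Phi$ by adjoining $\varphi_0$ to the family of Proposition 3.1 or Proposition 3.3(i). Then
$$A\le^mB,\ A\ne B\quad\Longrightarrow\quad\Phi(A)\le\Phi(B),\ \Phi(A)\ne\Phi(B),\tag{4.1}$$
which gives (R1). Given $x\in G$, minimize the sum of the components of $\Phi\circ F$ over the compact set $\{y\in G:\Phi(F(y))\le\Phi(F(x))\}$. A minimizer is efficient, and it satisfies (R2) because the family is $\epsilon$-separating.

Conversely, let $\Phi$ satisfy (R1). Problems with two feasible points show that (4.1) holds, so the components are $m$-increasing. Suppose that $\Phi(A)\le\Phi(B)$ for some $(A,B)\in\mathcal V_\epsilon$. Then $B\ne\mathbb B$. For small $t>0$, the set $B'=(1-t)B+t\mathbb B$ strictly contains $B$ and satisfies $\delta(A,B')>\epsilon$. By (4.1), $\Phi(A)\le\Phi(B')$ and $\Phi(A)\ne\Phi(B')$.

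In the two-point problem with values $A$ and $B'$, only the point with value $A$ is efficient, so (R2) fails. Hence the components of an $\epsilon$-reduction form an $\epsilon$-separating family, and Theorem 3.6 applies. □

**Remark 4.3.** Call $F$ *$m$-convex* on a convex set if $F((1-t)x+ty)\le^m(1-t)F(x)+tF(y)$ for $t\in[0,1]$. An $m$-increasing function $\varphi$ makes $\varphi\circ F$ quasiconvex for every such $F$ exactly when $\varphi$ is quasiconvex. For necessity, take $F(t)=(1-t)A+tB$. The second bound in Theorem 4.2 is therefore the cost of preserving convexity.

We write $M_j\xrightarrow{K}M$ for Painlevé-Kuratowski convergence, which means that the upper and lower limits $\operatorname{Ls}M_j$ and $\operatorname{Li}M_j$ both equal $M$.

**Theorem 4.4.** *Let $\Phi_j$ be $\epsilon_j$-reductions with $\epsilon_j\to0$. Let $G$ be compact and $F:G\to\mathcal C$ continuous. Then, in the space $(\mathcal C,H)$,*
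$$\{F(x):x\in E_{\Phi_j}(G)\}\xrightarrow{K}\operatorname{cl}\{F(x):x\in E_m(G)\}.$$

*Proof.* The upper inclusion follows from (R1). Let $\bar x\in E_m(G)$, and use (R2) to choose $y_j\in E_{\Phi_j}(G)$ with $\delta(F(y_j),F(\bar x))\le\epsilon_j$. Every cluster point $y$ satisfies $F(y)\le^mF(\bar x)$, and hence $F(y)=F(\bar x)$. By compactness, $F(y_j)\to F(\bar x)$. The lower inclusion follows because lower limits are closed. □

## 5. Well-posedness for (SOP)

Well-posedness turns the convergence of values into convergence of solutions. We use the form of DH-well-posedness given in [7, Proposition 5.6].

**Definition 5.1.** Problem (SOP) is *DH-well-posed* at $\bar x\in E_m(G)$ if the diameter of
$$L(\bar x,\alpha)=\{x\in G:F(x)\le^mF(\bar x)+\alpha e\}$$
tends to $0$ as $\alpha\downarrow0$.

A scalar problem is Tykhonov well-posed if it has a unique minimizer to which all minimizing sequences converge. The next statement is a counterpart of [7, Theorem 5.13] with a finite continuous objective.

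**Proposition 5.2.** *Let $G$ be compact, $F:G\to\mathcal C$ continuous and $\bar x\in E_m(G)$. Then (SOP) is DH-well-posed at $\bar x$ if and only if the problem $\min_{x\in G}\delta(F(x),F(\bar x))$ is Tykhonov well-posed.*

*Proof.* As $\alpha\downarrow0$, the compact sets $L(\bar x,\alpha)$ decrease to $\{x\in G:F(x)\le^mF(\bar x)\}$. This is the set of minimizers of the continuous scalar objective. By compactness, each property is equivalent to this set being $\{\bar x\}$. □

**Theorem 5.3.** *Let $F:X\to\mathcal C$ be continuous, let $G$ be compact, and let $\Phi_j$ be $\epsilon_j$-reductions with $\epsilon_j\to0$.*

*(i) If (SOP) is DH-well-posed at $\bar x\in E_m(G)$, and nonempty compact sets $G_j$ converge to $G$ in the Hausdorff metric, then $\bar x\in\operatorname{Li}E_{\Phi_j}(G_j)$.*

*(ii) If (SOP) is DH-well-posed at every point of a dense subset of $E_m(G)$, then $E_{\Phi_j}(G)\xrightarrow{K}\operatorname{cl}E_m(G)$.*

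*(iii) Suppose that $\bar x\in G$ and $\delta(F(x),F(\bar x))\ge\mu\|x-\bar x\|^\alpha$ on $G$, with $\mu,\alpha>0$. If $\Phi_j$ has $N_j=O(\epsilon_j^{-(n^2-1)/2})$ components, as Theorem 4.2 permits, then*
$$d(\bar x,E_{\Phi_j}(G))=O\big(N_j^{-2/(\alpha(n^2-1))}\big),$$
*where the constant also depends on $\mu$ and $\alpha$.*

*Proof.* (i) Choose $x_j\in G_j$ with $x_j\to\bar x$. By (R2), there are $y_j\in E_{\Phi_j}(G_j)$ with $\delta(F(y_j),F(x_j))\le\epsilon_j$. Every subsequence of $(y_j)$ has a cluster point $y\in G$, and $\delta(F(y),F(\bar x))=0$. Proposition 5.2 gives $y=\bar x$. Hence $y_j\to\bar x$.

(ii) Apply (i) with $G_j=G$, and use (R1) and the closedness of the lower limit.

(iii) By (R2), the distance is at most $(\epsilon_j/\mu)^{1/\alpha}$, and $\epsilon_j=O(N_j^{-2/(n^2-1)})$. □

**Remark 5.4.** The exponent in (iii) is optimal in the worst case. Let $\Phi$ have $N$ components and satisfy (R1). Take $\epsilon=cN^{-2/(n^2-1)}$, with $c$ so small that $N<N(\epsilon)$. The proof of Theorem 4.2 gives a two-point problem with values $A$ and $B'$, where $\delta(A,B')>\epsilon$ and only the point with value $A$ is efficient. Place the two feasible points at distance $\epsilon^{1/\alpha}$, and let $\bar x$ be the one with value $B'$. The growth condition holds with $\mu=1$, while $d(\bar x,E_\Phi(G))=\epsilon^{1/\alpha}$.
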